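# Worst-Case Size and Complexity of Optimal Journey Plans under Normal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A contingent journey plan tells a traveler what to do as uncertain travel times are revealed. A convenient format attaches to each option an *activation interval*, the range of clock times at which the option should be used. Travel times are often modeled as Normal, and one might hope that such smooth distributions keep optimal plans small and easy to find.

This paper shows that they need not. We study an acyclic network whose legs have independent, time-invariant Normal durations and lead to a single bus. On a chain of $2n+3$ legs, maximizing the probability of catching the bus can require $2^n+1$ activation intervals at one location. On general acyclic networks, choosing the better of two first legs is PSPACE-hard. Both results also hold for noise truncated at three or more standard deviations. Both use exponentially different variances and exponentially small differences in probability. For untruncated noise we prove complementary upper bounds. With $m$ legs, $4^m$ intervals per location always suffice. Moreover, an $\varepsilon$-optimal plan can be computed in time polynomial in the input length, $\log(1/\varepsilon)$, and the largest ratio between two standard deviations.

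## 1. Introduction

A traveler walking or cycling toward a bus stop can check the time at every junction and change route accordingly. A journey planner that supports this behavior has to state which leg to take at which times.

Botea, Kishimoto, Nikolova, Braghin, Berlingerio, and Daly (2019) compute optimal contingent plans for multi-modal journeys, and evaluate them under truncated Normal noise. Their plans branch on whether a vehicle is caught, and each branch carries one activation interval. Walking and cycling actions do not branch: their durations are convolved into the traveler's time distribution. The theoretical part of that work allows richer policies, which react to observed travel times. It shows that, with static distributions and no timetable, a shortest path is optimal for both the expected and the worst-case travel time. Its NP-hardness result uses two-valued distributions that change over time.

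This paper asks how far such a planner can be extended toward the richer policies. We take static Normal legs and add a single bus. There are no discrete distributions in which to encode a subset-sum instance, and the traveler needs to know only the current location and the time. We obtain three results for acyclic networks with $m$ independent legs.

- **Size.** On a chain with at most two parallel legs per stage, an optimal plan can need $2^{\Omega(m)}$ activation intervals at one location (Theorem 1). For untruncated noise $4^m$ intervals suffice (Theorem 3), so the worst case is $2^{\Theta(m)}$.
- **Complexity.** Choosing the better first leg is PSPACE-hard. It is PSPACE-complete when a lower bound on the gap between the two legs is given in binary (Theorem 2).
- **Source of the difficulty.** The lower bounds use an exponentially large ratio $R$ between standard deviations, and an exponentially small tolerance $\varepsilon$. For untruncated noise, $\varepsilon$-optimal plans of polynomial size exist whenever $R$ or $1/\varepsilon$ is polynomial. When $R$ is polynomial, they can be computed in polynomial time (Theorem 4).

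The lower bounds hold for untruncated noise, and for noise truncated at three or more standard deviations. In the truncated case they apply to the arrival-time objective of Botea et al., which minimizes the worst case and breaks ties on the expectation.

Section 2 illustrates the main idea, and Section 3 reviews related work. Section 4 defines the problem. Sections 5 and 6 develop the two tools behind the hardness results of Section 7. Upper bounds come in Section 8, followed by a summary.

## 2. One vs Many Activation Intervals

We begin with an informal example. Two legs with the same mean and slightly different variances lead to the bus stop. A traveler who is behind schedule prefers the larger variance, and one who is ahead prefers the smaller. As a function of the slack $y$, the probability of catching the bus therefore has a convex kink at $y=0$. After removing a linear term and rescaling, it looks locally like $y^+=\max(y,0)$.

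Now add an earlier stage with two options. The *steady* option leaves $y$ unchanged. The *noisy* option adds a standard Normal variable $Z$ to $y$. It is also slightly slower on average, which we model as a fee $c$. Writing $\psi(s)=E(Z-s)^+$, the advantage of the noisy option is

$$E(y+Z)^+-y^+-c=\psi(|y|)-c.$$

Table 1 shows the outcome for $c=\psi(1)$.

| Slack | Advantage of the noisy option | Best option |
|---|---|---|
| $y<-1$ | negative | steady |
| $-1<y<1$ | positive | noisy |
| $y>1$ | negative | steady |

Table 1: The steady option needs two activation intervals.

The new value function is smooth at $0$, but it has kinks at $-1$ and $1$. A further stage with much smaller noise splits each of these again, and $n$ stages give $2^n$ kinks. Conversely, a traveler who starts near one of these kinks reveals its binary address through the options chosen. The first fact gives the size bound, and the second gives PSPACE-hardness.

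## 3. Related Work

Fan, Kalaba, and Moore (2005) study adaptive routing to maximize the probability of arriving on time. Samaranayake, Blandin, and Bayen (2012) give pseudo-polynomial algorithms, and Hoy and Nikolova (2015) give an approximation scheme based on adaptive discretization. Wellman, Ford, and Larson (1995) represent adaptive plans by partitioning arrival times. Niknami and Samaranayake (2016) suggest storing the intervals of time budgets in which each edge is active. Theorems 1 and 3 bound the size of such representations in continuous time.

Related problems without adaptivity have quasi-polynomial bounds. For Normal travel times on $n$ nodes, Nikolova, Kelner, Brand, and Mitzenmacher (2006) find the best fixed route in time $n^{O(\log n)}$, provided that some route is early on average. For deterministic, piecewise linear, first-in-first-out travel times with polynomially many pieces, the shortest path can change $n^{\Theta(\log n)}$ times, and no more (Foschini, Hershberger, & Suri, 2014).

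The closest hardness result we know is due to Haase and Kiefer (2015). They show that deciding whether a budget can be met with a given probability is PSPACE-complete in acyclic Markov decision processes. Their reduction, from quantified subset sum, uses random successor states and discrete cost distributions chosen by the reduction. In our setting the successor is deterministic and all distributions have one fixed shape, so a leg is described by just a mean and a variance. We know of no earlier hardness result for this case. Other PSPACE-complete routing problems rely on remembering blocked edges (Fried, Shimony, Benbassat, & Wenner, 2013) or on an adversary who announces delays (Depian, Kern, Röder, Terziadis, & Wallinger, 2023).

We borrow several ideas. Simulating universal quantifiers by chance goes back to Papadimitriou (1985). Haase and Kiefer also use a small parameter to make a probability nearly linear. Paying for a Normal increment before a final binary choice is a classical value-of-information problem, in which $\psi$ is the linear loss integral (Raiffa & Schlaifer, 1961). The proof of Theorem 3 removes the smallest variance first, as Kalai, Moitra, and Valiant (2010) do to count zeros of combinations of Gaussians.

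## 4. Defining the Input

Fix a truncation level $B\in\{3,4,\dots\}\cup\{\infty\}$. The *noise* $Z$ is a standard Normal variable conditioned on $|Z|\le B$. The value $B=3$ is the 99.7% truncation used by Botea et al. (2019).

An *instance* is a directed acyclic multigraph with $m$ edges, called *legs*. It has an origin $o$ and a unique sink $z$, the bus stop. Leg $e$ takes time $\mu_e-\lambda_eZ_e$. The mean $\mu_e$ and the *scale* $\lambda_e$ are positive rationals written in binary, and the $Z_e$ are independent copies of $Z$. The *scale ratio* is $R=\max_e\lambda_e/\min_e\lambda_e$. The traveler leaves $o$ at time $0$, and the bus leaves $z$ at a rational time $t^*$.

The traveler reads the clock at every location. A *plan* chooses the next leg from the history so far. For a leg $e$ from $v$ to $w$, the optimal probabilities of catching the bus satisfy

$$V_z(t)=\mathbf 1[t\le t^*],\qquad Q_e(t)=E\,V_w(t+\mu_e-\lambda_eZ),\qquad V_v(t)=\max_{e\text{ leaving }v}Q_e(t).$$

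These functions are non-increasing, so waiting on the way never helps and we omit it. A plan is *$\varepsilon$-optimal* if it catches the bus with probability at least $V_o(0)-\varepsilon$.

**Definition 1.** *An* interval plan *partitions the time axis, separately at each location other than $z$, into finitely many* activation intervals. *Each interval is labeled with the leg to take.*

The *regret* of taking leg $e$ from $v$ at time $t$ is $V_v(t)-Q_e(t)$. Telescoping the recursion gives the following standard fact.

**Observation 1.** *The value of a plan equals the optimal value minus the expected sum of its regrets.*

Let $h$ and $F$ be the density and the distribution function of $Z$. Put $q(s)=P(Z>s)$ and $\psi(s)=E(Z-s)^+$, so that $\psi'=-q$. For every allowed $B$ we have $EZ^2\le1$, $h\le 1/2$, $h(0)\ge 1/3$ and $q(1)\ge0.15$. Also, $h\ge1/5$ on $[-1,1]$.

**Proposition 1.** *For $s\ge0$, $\sigma>0$ and real $t$,*

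$$q(s)^2\le\psi(s)\le 2q(s)\le e^{-s^2/2},\tag{1}$$

$$E(t+\sigma Z)^+=t^++\sigma\psi(|t|/\sigma),\tag{2}$$

$$|F(t)-\tfrac12-h(0)t|\le t^2.\tag{3}$$

*Proof.* For $u\ge0$ we have $q(s)-u/2\le q(s+u)\le q(s)e^{-u^2/2}$. The first inequality uses $h\le1/2$. The second uses $h(x+u)\le h(x)e^{-u^2/2}$ for $x\ge0$. Since $\psi(s)=\int_0^\infty q(s+u)\,du$ and $q(0)=1/2$, we obtain (1).

Equation (2) is immediate for $t\le0$. For $t>0$ it follows from $x^+=x+(-x)^+$ and the symmetry of $Z$.

For $|t|\le1$, (3) follows from $0\le h(0)-h(u)\le u^2/4$ on $[-1,1]$. For $|t|>1$, both $F(t)-\frac12$ and $h(0)t$ lie between $0$ and $t/2$. □

## 5. From Fee Networks to Journeys

In this section we make the approximation of Section 2 precise.

A *fee network* is a directed acyclic multigraph with a start node and a unique sink. Each edge has a rational scale $\sigma_e\in[0,1]$ and a rational fee $c_e\in[0,1]$. A player has a real *position*, initially $0$. Crossing $e$ reveals $Z_e$ and adds $\sigma_eZ_e$ to the position.

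Let $Y$ be the final position and $C$ the total fee. The value of a strategy $\pi$ is

$$J_\pi=E[Y^+-C].$$

Optimal values and regrets are defined by backward induction, and Observation 1 applies to them as well.

**Lemma 1.** *Take a fee network with at most $\ell$ edges on any path, and a rational $\Delta\in(0,1]$. Let $\kappa=\Delta/(500\ell^2)$. In polynomial time one can build an instance whose graph is the fee network followed by two parallel legs to the stop, with the following properties.*

1. *We have $R\le\kappa^{-3}$. If $B<\infty$, all travel times are positive.*
2. *A plan consists of a strategy $\pi$ and a rule for choosing the last leg. Under the best such rule, its probability $P_\pi$ of catching the bus is less than $1$.*
3. *If $J_\pi-J_{\pi'}\ge\Delta$, then $P_\pi-P_{\pi'}>\kappa^3\Delta/6$.*

*Proof.* Let $M=B+1$ if $B$ is finite, and let $M$ be any positive integer otherwise. Give the nodes integer ranks that increase along edges, with rank $0$ at the start. An edge $e$ from $v$ to $w$ becomes a leg with

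$$\mu_e=M(\operatorname{rank}w-\operatorname{rank}v)+\kappa^3c_e,\qquad\lambda_e=\kappa^2(\sigma_e+\kappa).$$

The two last legs have mean $M$, and scales $1$ and $1/(1+\kappa)$. Set $t^*=M(\operatorname{rank}(\text{sink})+1)$. Property 1 is immediate. Since all scales are positive, the clock readings and the observed noises determine each other. This gives the correspondence between plans and strategies.

Let $W$ be the sum of the $Z_e$ over the crossed edges of the fee network, and put $U=Y+\kappa(W-C)$. The traveler reaches the old sink at time $t^*-M-\kappa^2U$. The better last leg then succeeds with probability

$$\max\{F(\kappa^2U),\,F((1+\kappa)\kappa^2U)\}=F\big(\kappa^2(U+\kappa U^+)\big).$$

Under any strategy, $Y$ and $W$ are sums of at most $\ell$ martingale differences, each of variance at most $1$. Hence $EY=EW=0$, $E|W-C|\le2\ell$ and $EU^2\le9\ell^2$. It follows that

$$|E[U+\kappa U^+]-\kappa J_\pi|\le2\ell\kappa^2,\qquad E(U+\kappa U^+)^2\le36\ell^2.$$

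By (3),

$$|P_\pi-\tfrac12-h(0)\kappa^3J_\pi|\le37\ell^2\kappa^4<\kappa^3\Delta/12.$$

Since $|J_\pi|\le2\ell$, we get $P_\pi<1$. Since $h(0)\ge1/3$, we get Property 3. □

## 6. Splitting the Kinks

Fix an integer $k\ge16$ and put

$$\delta=2^{-k},\qquad\sigma_i=\delta^{14i},\qquad\gamma_i=\delta^{4i},\qquad c_i=\gamma_i\sigma_i,\qquad L_i=\delta^{-10i-9}.$$

The *splitting chain* has nodes $v_0,v_1,v_2,\dots$, with sink $v_0$. *Stage $i$* consists of two edges from $v_i$ to $v_{i-1}$. The *steady* edge has scale $0$ and fee $0$. The *noisy* edge has scale $\sigma_i$ and fee $c_i$. Stages are crossed in decreasing order.

Let $f_i(y)$ be the optimal value at $v_i$ from position $y$. Then

$$f_0(y)=y^+,\qquad f_i=f_{i-1}+A_i^+,\qquad A_i(y)=Ef_{i-1}(y+\sigma_iZ)-f_{i-1}(y)-c_i.$$

Thus $A_i$ is the advantage of the noisy edge, and the worse edge has regret $|A_i|$. Every $f_i$ is non-decreasing and 1-Lipschitz, so every $A_i$ is 1-Lipschitz.

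**Lemma 2.** *There are points $x_b$, indexed by finite sign sequences $b$, with $x_\emptyset=0$, such that the sets $X_i=\{x_b:b\in\{\pm1\}^i\}$ have the following properties.*

1. *For $i\ge0$, the $2^i$ points of $X_i$ are pairwise at least $\sigma_i$ apart, and*
$$f_i(y)=g_i(y)+\sum_{b\in\{\pm1\}^i}\theta_b\,(y-x_b)^+,$$
*where $\delta\gamma_i\le\theta_b\le3\gamma_{i-1}$ and $g_i$ has an $L_i$-Lipschitz derivative.*
2. *For $i\ge1$, $b\in\{\pm1\}^{i-1}$ and $a=\pm1$, we have $x_{(b,a)}=x_b+as\sigma_i$ for some $s$ with $1<s<k$ and $q(s)\le\delta$.*
3. *For $i\ge1$, $A_i$ is positive exactly on the intervals $I_b=(x_{(b,-1)},x_{(b,+1)})$, $b\in\{\pm1\}^{i-1}$. Moreover:*
   - *$A_i(y)\ge c_i$ if $\operatorname{dist}(y,X_{i-1})\le\sigma_i$;*
   - *$A_i(y)\le-c_i/2$ if $\operatorname{dist}(y,X_{i-1})\ge k\sigma_i$;*
   - *$|A_i(y)|\ge\min\{c_i/2,\ \delta\gamma_i\operatorname{dist}(y,X_i)\}$ for all $y$.*

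*Proof.* For $i=0$, take $g_0=0$ and $\theta_\emptyset=1$. Assume Property 1 for $i-1$, and write $\sigma,\gamma,c$ for $\sigma_i,\gamma_i,c_i$. The hypothesis and the choice of parameters give

$$\delta^{-3}\gamma\le\theta_b\le3\delta^{-8}\gamma\quad\text{for }b\in\{\pm1\}^{i-1},\qquad L_{i-1}\sigma=\delta\gamma.$$

*Isolating one kink.* Fix $b\in\{\pm1\}^{i-1}$ and consider the cell of points for which $x_b$ is nearest in $X_{i-1}$. The cell extends more than $k\sigma$ on both sides of $x_b$. For $y$ in the cell, put $s=|y-x_b|/\sigma$. By (2), the gain $G=A_i+c$ equals

$$G(y)=\theta_b\sigma\psi(s)+r(y),$$

where

$$r(y)=\big(Eg_{i-1}(y+\sigma Z)-g_{i-1}(y)\big)+\sum_{b'\ne b}\theta_{b'}\sigma\psi(|y-x_{b'}|/\sigma).$$

The term in parentheses has absolute value at most $L_{i-1}\sigma^2/2\le\delta c$. Its derivative has absolute value at most $L_{i-1}\sigma=\delta\gamma$.

The $j$-th other point of $X_{i-1}$ on either side of $y$ is at distance at least $j\delta^{-14}\sigma/2$. Using $e^{-u^2/2}\le2/u^2$, we get

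$$\sum_{b'\ne b}e^{-(y-x_{b'})^2/(2\sigma^2)}\le16\delta^{28}\sum_{j\ge1}j^{-2}\le\delta^{27}.\tag{4}$$

Together with (1), this yields $|r|\le2\delta c$ and $|r'|\le2\delta\gamma$ throughout the cell.

*Locating the new kinks.* If $s\le1$, then $\psi(s)\ge q(1)^2\ge1/50$, so

$$G\ge\delta^{-3}c/50-2\delta c\ge2c.$$

If $s\ge k$, then $\psi(s)\le e^{-k^2/2}\le\delta^{11}$, so

$$G\le3\delta^3c+2\delta c<c/2.$$

Suppose that $s>0$ and $G(y)\ge c/2$. Then $\theta_b\sigma\psi(s)\ge c/4$, and (1) gives $\theta_bq(s)\ge\gamma/8$. The derivative of $G$ in the direction away from $x_b$ is therefore at most $-\gamma/8+2\delta\gamma\le-\delta\gamma$.

Consequently, on each side of $x_b$, the part of the cell where $G\ge c/2$ is an interval starting at $x_b$. On it, $G$ falls at rate at least $\delta\gamma$. So $G$ equals $c$ exactly once on each side, at some $s\in(1,k)$. We call these two points $x_{(b,\pm1)}$. All of Property 3 follows.

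*Bounding the new slopes.* At a new point we have $\theta_b\sigma\psi(s)\le2c$. By (1), $q(s)^2\le2\gamma/\theta_b\le2\delta^3$, which completes Property 2. At the same point,

$$\delta\gamma\le|G'|\le\theta_bq(s)+2\delta\gamma\le\sqrt{2\gamma\theta_b}+2\delta\gamma\le\sqrt6\,\gamma_{i-1}+2\delta\gamma\le3\gamma_{i-1}.$$

Since $f_i=f_{i-1}+(G-c)^+$, the derivative of $f_i$ jumps upward there by $|G'|$. We take this jump as the new coefficient $\theta_{(b,\pm1)}$.

*The smooth part.* Outside the closures of the intervals $I_b$, we have $f_i=f_{i-1}$, and this region contains no point of $X_{i-1}$. On each of its components, $f_i'$ is therefore $L_{i-1}$-Lipschitz. Inside $I_b$,

$$f_i'(y)=Eg_{i-1}'(y+\sigma Z)+\sum_{b'}\theta_{b'}F\big((y-x_{b'})/\sigma\big).$$

By $h(u)\le e^{-u^2/2}/2$ and (4), this function has Lipschitz constant at most

$$L_{i-1}+3\delta^{-8}\gamma/\sigma=L_{i-1}+3\delta^{-10i-8}\le L_i.$$

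Removing the jumps from $f_i'$ thus leaves an $L_i$-Lipschitz function $g_i'$.

Finally, two new points with the same parent are more than $2\sigma$ apart. Two with different parents are at least $\sigma_{i-1}-2k\sigma\ge\sigma$ apart. This proves Property 1 for $i$. □

## 7. Hardness Results

The results in this section hold for every allowed truncation level $B$, including $B=\infty$.

### 7.1 Number of Activation Intervals

**Theorem 1.** *For every $n\ge1$ there are an instance and a tolerance $\varepsilon_n=2^{-O(n)}$ with the following properties. The graph is a chain of $2n+3$ legs, with at most two parallel legs per stage. The numbers have $O(n)$ bits, and $R=2^{O(n)}$. Every $\varepsilon_n$-optimal interval plan has at least $2^n+1$ activation intervals at the second location.*

*Proof.* Take $k=16$. The fee network has one edge of scale $1$ and fee $0$ from the start to $v_n$, followed by stages $n,\dots,1$ of the splitting chain. Apply Lemma 1 with $\Delta=c_n^2/40$, and let $\varepsilon_n=\kappa^3\Delta/6$. The bounds on the size of the instance, on $R$ and on $\varepsilon_n$ follow.

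Consider the test points $x-k\sigma_n$ and $x$ for every $x\in X_{n-1}$, together with $\max X_{n-1}+k\sigma_n$. There are $2^n+1$ of them, all in $[-1/2,1/2]$. By Lemma 2, the sign of $A_n$ alternates along them, and $|A_n|\ge c_n/2$ at each.

Surround every test point by an interval of radius $c_n/4$. These test intervals are disjoint. On each of them, $A_n$ has constant sign and $|A_n|\ge c_n/4$. The position at $v_n$ falls in any given test interval with probability at least $c_n/10$.

A strategy that takes the worse edge throughout one test interval therefore has expected regret at least $\Delta$. By Lemma 1, the corresponding plan is not $\varepsilon_n$-optimal. So an $\varepsilon_n$-optimal plan takes the better edge somewhere in every test interval. The clock time at $v_n$ is a strictly decreasing function of the position, so the plan changes legs at least $2^n$ times along the time axis. □

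### 7.2 Choosing the First Leg

An input to the problem FIRST LEG is an instance whose origin has two outgoing legs $e$ and $e'$, and a rational $\varepsilon>0$ in binary. We are promised that $|Q_e(0)-Q_{e'}(0)|\ge\varepsilon$. The question is whether $e$ is the better leg.

**Theorem 2.** *With no restriction on the scale ratio, FIRST LEG is PSPACE-complete.*

*Proof.* For membership, replace $Z$ by a discrete variable whose distribution function is within $\varepsilon/(3m)$ of $F$. We can take it uniform on $O(m/\varepsilon)$ dyadic approximations of quantiles of $Z$, each computable in polynomial time. The replacement changes the expectation of any monotone function with values in $[0,1]$ by at most $\varepsilon/(3m)$. By induction, it changes every $Q_e$ by at most $\varepsilon/3$. The discretized recursion has depth at most $m$, and depth-first evaluation uses polynomial space.

For hardness, let $\Psi$ be a quantified Boolean formula with variables $u_1,\dots,u_n$, quantified in this order. Its matrix is a disjunction of *terms*, each a conjunction of literals on distinct variables. Deciding such formulas is PSPACE-complete. This follows from the version with a conjunctive matrix (Stockmeyer & Meyer, 1973) by complementation.

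We use the splitting chain with $k=100(n+1)^2$, and put

$$\eta=c_{n+2},\qquad p=\big(\delta^{14}/(5k)\big)^{n+1},\qquad\Delta=\eta p/6.$$

A sequence $b\in\{\pm1\}^{n+1}$ encodes the assignment $u(b)$ in which $u_i$ is true exactly when $b_{i+1}\ne b_i$. We write $b|i$ for the prefix of length $i$. The fee network has a *writer*, which may move the position close to some $x_b$. It is followed by *readers*, which test $u(b)$.

**Readers.** The reader of a term $D$ begins with the two edges of stage $n+2$. The steady edge leads into an ordinary copy of stages $n+1,\dots,1$. The noisy edge leads into a second copy, where some fees carry a *surcharge* $\eta$:

- the steady edge of stage $i$ is surcharged if $D$ contains $u_i$;
- the noisy edge of stage $i$ is surcharged if $D$ contains $\neg u_i$.

Write the optimal value of this reader from position $y$ as $f_{n+2}(y)-\operatorname{loss}_D(y)$.

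**Claim 1.** *We have $0\le\operatorname{loss}_D\le n\eta$. With $b$ ranging over $\{\pm1\}^{n+1}$:*

*(a) If $y$ lies in no $I_b$, then $\operatorname{loss}_D(y)=0$.*

*(b) If $y\in I_b$ and $u(b)$ satisfies $D$, then $\operatorname{loss}_D(y)\le3n(n+1)\delta\eta$.*

*(c) If $|y-x_b|\le\sigma_{n+2}$ and $u(b)$ violates $D$, then $\operatorname{loss}_D(y)\ge\eta/2$.*

*Proof.* By Observation 1, the loss of a strategy is its expected sum of surcharges and regrets, with regrets measured in the ordinary chain. The *greedy* strategy takes the noisy edge exactly when $A_i>0$. It has no regret and pays at most $n$ surcharges. In case (a) it enters the ordinary copy and pays none.

Now suppose that $y\in I_b$ and that a strategy begins with the noisy edge. Call a position *aligned at level $i$* if it equals

$$x_{b|(i-1)}+b_i\,t\,\sigma_i\qquad\text{for some }t\in[\delta,3k].$$

Such a position is within $\delta\sigma_{i-1}$ of $x_{b|(i-1)}$.

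After stage $n+2$, the position is within $2k\sigma_{n+2}\le\delta\sigma_{n+1}$ of $x_b$, except with probability at most $2q(k)\le\delta$.

Suppose that before stage $i$ the position is within $\delta\sigma_i$ of $x_{b|i}$. By Lemma 2, $x_{b|i}=x_{b|(i-1)}+b_is\sigma_i$, with $1<s<k$ and $q(s)\le\delta$. The steady edge leaves the position aligned at level $i$. So does the noisy edge, unless $b_iZ<-s+2\delta$ or $b_iZ>k$. These two events have total probability at most $q(s)+\delta+q(k)\le3\delta$.

Apply this to stages $n+1,\dots,2$. Whatever edges are chosen, with probability at least $1-3(n+1)\delta$ the position before every stage $i\le n$ is aligned at level $i+1$. Call this event *success*.

On success, the position before stage $i$ lies on side $b_{i+1}$ of $x_{b|i}$, at a distance between $\delta\sigma_{i+1}$ and $\delta\sigma_i$. The point $x_{b|i}$ is the endpoint of $I_{b|(i-1)}$ on side $b_i$. Hence $A_i$ is positive at this position exactly when $b_{i+1}\ne b_i$, that is, when $u_i$ is true. Lemma 2 also gives

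$$|A_i|\ge\min\{c_i/2,\ \delta^2\gamma_i\sigma_{i+1}\}=\delta^{18i+16}\ge\eta.$$

In case (b), the greedy strategy begins with the noisy edge and pays no surcharge on success. This proves (b).

In case (c), beginning with the steady edge has regret at least $c_{n+2}=\eta$. Otherwise, take a literal of $D$ violated by $u(b)$, on a variable $u_i$. On success, one edge of stage $i$ is surcharged and the other has regret at least $\eta$. Success has probability at least $1/2$, which proves (c). □

**The writer.** Every path through the writer makes *steps* $1,\dots,n+1$ in this order. Step $j$ is an edge of scale $\tau_j=2k\sigma_j$ and fee $0$. All other edges of the writer are *free*, with scale and fee $0$.

The main nodes are $w_0,\dots,w_{n+1}$, and step 1 leads from $w_0$ to $w_1$. For $i=1,\dots,n$ we proceed as follows.

- If $u_i$ is universal, step $i+1$ leads from $w_i$ to $w_{i+1}$.
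- If $u_i$ is existential, two copies of step $i+1$ lead from $w_i$ to nodes $w_i^a$, one for each truth value $a$. Choosing a copy *announces* $a$. From $w_i^a$, the player can take a free edge to $w_{i+1}$. Alternatively, the player can *object*, by following a separate path. That path makes the remaining steps and enters, by a free edge, the reader of the single literal stating $u_i\ne a$.

From $w_{n+1}$, free edges lead to the readers of the terms of $\Psi$.

Let $y_j$ be the position after step $j$, with $y_0=0$. The distribution of $(y_1,\dots,y_{n+1})$ does not depend on the strategy. Put $f^*=Ef_{n+2}(y_{n+1})$. The optimal value from $w_0$ is then $f^*-\Lambda$. Here $\Lambda$ is the minimum over strategies of $E\operatorname{loss}_D(y_{n+1})$, where $D$ is the term whose reader is entered.

**Claim 2.** *If $\Psi$ is false, then $\Lambda\ge3\Delta$.*

*Proof.* Fix any strategy for the writer, and a winning strategy for the universal player of $\Psi$. We define a target $b$ as the play unfolds, starting with $b_1=+1$. Once the edge of step $i+1$ is chosen, and before its noise is drawn, we assign $u_i$ as follows.

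- If the player has already objected, set $u_i$ to false.
- Otherwise, if $u_i$ is existential, use the announced value.
- Otherwise, use the universal player's response to $u_1,\dots,u_{i-1}$.

This value determines $b_{i+1}$.

The assignment $u(b)$ violates the term that is finally tested. Indeed, an objection contradicts an announced value. Without an objection, $u(b)$ falsifies every term of $\Psi$.

Let $H_j$ be the event $|y_j-x_{b|j}|\le\sigma_{j+1}$. The event $H_0$ always holds. Given a history satisfying $H_{j-1}$, the interval that defines $H_j$ lies within $\sigma_j+k\sigma_j+\sigma_{j+1}\le\tau_j$ of $y_{j-1}$. So $H_j$ has conditional probability at least

$$2\sigma_{j+1}/(5\tau_j)=\delta^{14}/(5k).$$

Thus $P(H_{n+1})\ge p$. By Claim 1(c), the expected loss is at least $\eta p/2=3\Delta$. □

**Claim 3.** *If $\Psi$ is true, then $\Lambda\le\Delta$.*

*Proof.* After step $j$, the player decodes $u_1,\dots,u_{j-1}$ from the index of the point of $X_j$ nearest to $y_j$. At an existential variable, the player announces the response of a fixed winning existential strategy to the decoded values. The player objects if the value decoded after the next step differs from the announcement. At $w_{n+1}$, the player picks a term satisfied by the decoded assignment, or any term if there is none.

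Let $H$ be the event that the noises of all $n+1$ steps have absolute value at most $k$. By (1), it fails with probability at most $(n+1)e^{-k^2/2}$. Suppose that $H$ holds and that $y_{n+1}\in I_b$ for some $b\in\{\pm1\}^{n+1}$. Then, for $1\le j\le n+1$,

$$|y_j-x_{b|j}|\le k\sigma_{n+2}+\sum_{l=j+1}^{n+1}(k\tau_l+k\sigma_l)\le3k^2\sigma_{j+1}.\tag{5}$$

The right side is less than $\sigma_j/2$, so every decoding returns a prefix of $b$. An objection therefore states a literal that is true under $u(b)$. Without an objection, $u(b)$ follows the winning strategy and satisfies the chosen term. In both cases Claim 1(b) applies.

For a fixed $b$, the bound $h\le1/2$ shows that (5) holds for all $j$ with probability at most

$$\prod_{j=1}^{n+1}\frac{3k^2\sigma_{j+1}}{\tau_j}=\big(3k\delta^{14}/2\big)^{n+1}.$$

The sum over all $b$ is $(15k^2)^{n+1}p$. Claim 1 now gives

$$\Lambda\le n(n+1)\,\eta\,\Big(e^{-k^2/2}+3\delta\,(15k^2)^{n+1}p\Big).$$

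Since $k=100(n+1)^2$, we have $e^{-k^2/2}\le2^{-16k(n+1)}\le\delta p$ and $(15k^2)^{n+1}\le\delta^{-1/2}$. Hence $\Lambda\le4n(n+1)\delta^{1/2}\eta p\le\Delta$. □

To finish, add a start node with two edges of scale $0$. The first has fee $0$ and leads to $w_0$. The second has fee $2\Delta$. It leads to a plain path of steps $1,\dots,n+1$, followed by ordinary stages $n+2,\dots,1$. Merge all sinks.

The second edge has value $f^*-2\Delta$. By Claims 2 and 3, the first edge is better by at least $\Delta$ if $\Psi$ is true, and worse by at least $\Delta$ otherwise. The network has polynomial size, and its scales and fees are explicit rationals of $O(n^3)$ bits. The points $x_b$ never have to be computed. Lemma 1 turns the network into an input of FIRST LEG, with $\varepsilon=\kappa^3\Delta/6$. □

In particular, finding an exactly optimal first leg is PSPACE-hard. So is computing $V_o(0)$ to a tolerance given in binary, since we can delete each first leg in turn and compare the two values.

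**Corollary 1.** *For finite $B$, the lower bounds on optimal plans in Theorems 1 and 2 also hold, with two bus trips, for minimizing the worst-case arrival time with ties broken on the expected arrival time.*

*Proof.* Let the bus reach the destination at time $a_1$. Add a second trip that leaves late enough to be caught with certainty, and arrives at time $a_2>a_1$. By Lemma 1, every plan catches the first bus with some probability $P<1$. All plans therefore have worst-case arrival time $a_2$. The tie-breaking rule minimizes $a_2-(a_2-a_1)P$, so it maximizes $P$. □

## 8. Upper Bounds

We now examine how much stronger the lower bounds could be.

### 8.1 Optimal Plans

Let $\nu(f)$ be the number of sign changes of $f$. This is the supremum of the $r$ for which there are points $t_0<\dots<t_r$ with $f(t_{j-1})f(t_j)<0$ for all $j$. Let $T_a$ denote convolution with the centered Normal distribution of variance $a\ge0$.

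We use the variation-diminishing property of the Gaussian kernel: $\nu(T_af)\le\nu(f)$ for every bounded Borel function $f$ (Karlin, 1968).

**Theorem 3.** *Let $B=\infty$, and let $N_e$ be the number of paths to the stop that begin with leg $e$. There is an optimal interval plan with at most*

$$1+\sum_{\{e,e'\}}N_eN_{e'}\le4^m$$

*activation intervals at each location, where the sum is over pairs of distinct legs leaving that location.*

*Proof.* Say that a function has *weight 1* if it equals $T_a\mathbf 1[\,\cdot\le\tau]$ for some $a$ and $\tau$. Say that it has *weight $N\ge2$* if it equals $T_a\max(\alpha,\beta)$, where the weights of $\alpha$ and $\beta$ sum to $N$. All such functions take values in $[0,1]$. Translations and the operators $T_a$ preserve weight. By backward induction, $Q_e$ has weight $N_e$.

For any two functions,

$$\nu(\max(\alpha,\beta))\le\nu(\alpha)+\nu(\beta).\tag{6}$$

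Indeed, if the maximum has opposite signs at two points, then so does one of the two functions.

We claim that $\nu(f-g)\le NN'$ whenever $f$ and $g$ have weights $N$ and $N'$. We use induction on $N+N'$. Write $f=T_a\bar f$ and $g=T_{a'}\bar g$, where each of $\bar f,\bar g$ is a step or a maximum. By symmetry, assume $a\le a'$.

The function $\tilde g=T_{a'-a}\bar g$ has weight $N'$, and $f-g=T_a(\bar f-\tilde g)$. Hence $\nu(f-g)\le\nu(\bar f-\tilde g)$. If $\bar f$ is a step, this is at most $1$, because $0\le\tilde g\le1$. If $\bar f=\max(\alpha,\beta)$, then $\bar f-\tilde g=\max(\alpha-\tilde g,\beta-\tilde g)$. The claim then follows from (6) and the induction hypothesis.

So the continuous function $Q_e-Q_{e'}$ changes sign at most $N_eN_{e'}$ times. Cut the time axis at one zero for each sign change, for every pair of legs leaving the location. On each resulting interval the functions $Q_e$ are totally ordered, so one leg is optimal throughout. The bound $4^m$ holds because there are at most $2^m$ paths. □

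For untruncated noise, the worst-case number of intervals on the graph of Theorem 1 is therefore between $2^n+1$ and $4^n+1$.

### 8.2 Near-Optimal Plans

Part 1 of the next theorem is the usual rounding of monotone value functions, as in Hoy and Nikolova (2015). We include it for comparison.

**Theorem 4.** *Let $0<\varepsilon<1/2$.*

1. *For every $B$, some $\varepsilon$-optimal interval plan has at most $m/\varepsilon+1$ intervals per location.*
2. *For $B=\infty$, some $\varepsilon$-optimal interval plan has $O(m^3R\log^{3/2}(m/\varepsilon))$ intervals per location. Such a plan, and all values $Q_e(0)$ to within $\varepsilon$, can be computed in time polynomial in the input length, $R$ and $\log(1/\varepsilon)$.*

*Proof.* For Part 1, fix a location $v$ and an integer $j\ge0$. The sets $\{t:Q_e(t)\ge j\varepsilon/m\}$ are nested as $e$ ranges over the legs leaving $v$, because every $Q_e$ is non-increasing. Use a leg with the largest such set on the interval where $\lfloor mV_v(t)/\varepsilon\rfloor=j$. Every regret is then at most $\varepsilon/m$, and Observation 1 applies.

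For Part 2, rescale time so that all scales lie in $[1,R]$. Let $\xi$ be a sufficiently small constant multiple of $\varepsilon/m^2$, and put $K=\lceil mR\sqrt{2\ln(m/\xi)}\,\rceil$. By (1) and a union bound over the legs, with probability at least $1-\xi$ the duration of every path is within $K$ of its mean.

We process the locations in reverse topological order. At each location $v$ we choose the plan and build a piecewise polynomial approximation $\tilde V_v$ of $V_v$, with $|\tilde V_v|\le2$. We start from $\tilde V_z=V_z$.

Let $d_v$ be the least total mean of a path from $v$ to $z$. The *window* of $v$ is the interval of radius $K$ around $t^*-d_v$. Before the window, a path of least mean succeeds with probability at least $1-\xi$. After the window, every plan succeeds with probability at most $\xi$. In both regions we take the first leg of a path of least mean, and set $\tilde V_v$ to $1$ and $0$ respectively. The error and the regret there are at most $\xi$.

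Inside the window, define $\tilde Q_e(t)=E\tilde V_w(t+\mu_e-\lambda_eZ)$ for each leg $e$ from $v$ to $w$. The $j$-th derivative of the standard Normal density has $L^1$ norm at most $\sqrt{j!}$. This follows from the Cauchy–Schwarz inequality applied to the $j$-th Hermite polynomial. Since $\lambda_e\ge1$, we get $|\tilde Q_e^{(j)}|\le2\sqrt{j!}$.

Split the window into $2K$ unit intervals. On each, the Taylor polynomial of $\tilde Q_e$ at the midpoint, of degree $\lceil\log_2(1/\xi)\rceil$, has error at most $\xi$. Each coefficient is a sum of polynomially many integrals of a polynomial times a Normal density. It can therefore be computed to $O(\log(1/\xi))$ bits in polynomial time. This gives rational polynomials within $2\xi$ of the $\tilde Q_e$.

The upper envelope of these polynomials has $O(m^2\log(1/\xi))$ pieces per unit interval. Approximate its breakpoints to within $\xi$ by root isolation, preserving their order. On each piece, select the corresponding leg and let $\tilde V_v$ be its polynomial. Every $\tilde Q_e$ is 2-Lipschitz, so the selected leg is within $O(\xi)$ of $\max_e\tilde Q_e$.

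Each location thus adds $O(\xi)$ to the uniform error. All errors and regrets are $O(m\xi)$, which also maintains $|\tilde V_v|\le2$. The total regret is $O(m^2\xi)\le\varepsilon$. The number of intervals is $O(Km^2\log(1/\xi))$, as stated. Coefficients and breakpoints are rounded at every location, so all numbers keep polynomial length. □

Thus, for untruncated noise, FIRST LEG is solvable in polynomial time when $R$ is polynomially bounded. Theorem 2 cannot be extended to that case unless P = PSPACE. In the other direction, Theorem 1 gives instances that need $(R/\varepsilon)^{\Omega(1)}$ intervals while $m=O(\log(1/\varepsilon))$. No bound polynomial in $m$, $\log R$ and $\log(1/\varepsilon)$ is possible.

## 9. Summary and Future Work

Letting a journey plan react to the clock can make it exponentially large and PSPACE-hard to optimize, even with static Normal travel times and a single bus. The constructions need widely separated variances and very high accuracy, so they do not conflict with the good performance of planners on real networks. For untruncated noise, the exponential size bound is tight up to the constant in the exponent, and comparable variances allow high accuracy in polynomial time.

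Three questions remain open. The first is the exact growth rate, between $2^n$ and $4^n$, on chains with two legs per stage. The second is whether choosing the first leg stays PSPACE-hard on such chains. The third is whether Theorem 3 and Part 2 of Theorem 4 extend to truncated noise, where our proofs do not apply.
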